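\documentclass[12pt, parskip=full]{scrartcl}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\demo}{\hfill$\triangle$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pos}[1]{\lVert #1\rVert_+}
\newcommand{\lo}{\underline{p}}
\newcommand{\hi}{p^{\max}}
\newcommand{\dd}{\,\mathrm{d}}
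\newcommand{\ii}{\mathrm{i}}

\title{Global Convergence of Myopic Adjustment to Equilibrium Aggregates in Ordered, Mean-Reverting Mean Field Games with a Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a global convergence theorem for the myopic adjustment process in discounted mean field games with any finite number of states and actions. We assume that agents interact through prices which are the gradient of a function of aggregate outputs, and that best responses are ordered and mean-reverting. Then the aggregates approach the set of stationary equilibrium aggregates from every initial distribution and under any tie-breaking. The interaction need not be weak or monotone, and the equilibria may be mixed. The assumptions hold in entry, switching and investment games with concave rewards, convex adjustment costs and arbitrary Markov shocks, provided that the expected output of an installed unit declines over time. For generic games of this kind the whole distribution converges. Two counterexamples show that mean reversion cannot be dropped and that the potential cannot be replaced by Lasry--Lions monotonicity.
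\end{abstract}

\section{Introduction}

Mean field games \citep{LL,HMC} describe the dynamic interaction of a continuum of small agents. Much applied work, for instance on industry dynamics \citep{WBV}, relies on their stationary equilibria. It is therefore important to know whether a population arrives at such an equilibrium when it starts elsewhere and its members cannot foresee its evolution.

For games with finite state and action space, \citet{Nb} made this question precise through the myopic adjustment process. At each instant, every agent solves his dynamic problem as if the present population distribution were permanent. The resulting differential inclusion has the stationary equilibria as its rest points. That paper studies local convergence to equilibria with a unique optimal strategy. Its global result is restricted to games with two relevant strategies, needs sign conditions on the switching surface, and leaves the motion within this surface open. In models with heterogeneous agents, however, many strategies are relevant, and equilibria often lie on a switching surface.

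Related results need other restrictions or change the rule. \citet{Mou} proves local convergence of the corresponding process for diffusions with a quadratic Hamiltonian and a monotone coupling. \citet{AJ} prove convergence of myopic dynamics from extreme initial states under strategic complementarities. \citet{Light} observes that the discrete-time process can cycle even for scalar interactions, and computes equilibria by bisection instead. Fictitious play \citep{CH} requires the game to be repeated. The slowly updated beliefs of \citet{BLRW} lead to a neighbourhood of the equilibrium in ergodic games that are both monotone and potential. \citet{Hoe} gives a Lyapunov function for discounted potential games on the torus, but for agents with perfect foresight.

We prove a global result for the unmodified process with any number of states and strategies. The population is divided into finitely many markets. Each agent has an output that depends on his state, and he is affected by the others only through the price in his market. The vector of prices is the gradient of a function $\Phi$ of the aggregate outputs. For a single market this says only that the price is a continuous function of the aggregate. Congestion, network effects and any mixture of them are thus allowed, at any strength. We further require best responses to be ordered and mean-reverting: a higher price pushes agents upwards in a partial order, an agent who starts higher stays stochastically higher, and his expected lead in output decays. Order conditions of this kind are familiar from the comparative statics of stationary equilibria \citep{LW}.

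Under these conditions the aggregates approach the set of equilibrium aggregates along every trajectory (Theorem~\ref{thm:main}). They converge exponentially fast if $\Phi$ is strongly concave. If they converge and the ties at the limiting prices are simple, the whole distribution converges to a stationary equilibrium, whether pure or mixed. We verify the conditions from primitives for capacity games. These have concave rewards, convex adjustment costs and an arbitrary Markov chain of idiosyncratic shocks, and we assume that the expected output of an installed unit declines. For generic such games every trajectory converges (Theorem~\ref{thm:generic}). In particular, in the consumer choice model of \citet{Nb}, the market shares converge for any finite Markov chain of tastes and switching costs and for any continuous network effect that is not constant on an interval.

The difficulty is that the process is discontinuous and in general neither preserves an order nor contracts. We compare the population with the steady states of \emph{all} constant prices at once, in a one-sided transport distance, and integrate over the price. This device is adapted from scalar conservation laws: see the entropies of \citet{Kru}, their superposition in \citet{PT}, and the use of non-constant steady states in \citet{AP}. It yields a dissipation inequality of the counterclockwise type of \citet{Ang}, a notion that \citet{MCH} use for learning in the static potential games of \citet{San}. The closest analogue of our theorem that we know is the result of \citet{Lon} on scalar Volterra equations with a nonincreasing kernel. There the response to the feedback is a fixed linear convolution, whereas here the feedback changes the generator itself.

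We also show that the two main hypotheses are needed. If the output per unit of capacity may take two different values, however close, there is a game with an affine decreasing price in which the aggregate cycles (Theorem~\ref{thm:weights}). Cycles also occur when two mean-reverting markets are coupled monotonically but without a potential (Theorem~\ref{thm:skew}).

Section~\ref{sec:model} recalls the model and the process. Section~\ref{sec:ordered} states the assumptions and introduces capacity games. Section~\ref{sec:diss} proves the dissipation inequality, and Section~\ref{sec:global} derives global convergence from it. Section~\ref{sec:cycles} contains the counterexamples. The assumptions are verified for capacity games in the appendix.

\section{Stationary Equilibria and the Myopic Adjustment Process}
\label{sec:model}

We use the model of \citet{Na,Nb}. The state space $\cS$ and the action space $\mathcal{A}$ are finite, and $\mathcal{P}(\cS)$ is the probability simplex. If the population has distribution $m$, an agent who uses action $a$ in state $i$ earns the reward $r_{ia}(m)$ per unit of time and jumps to $j\ne i$ at rate $Q_{ija}(m)\ge0$. We put $Q_{iia}=-\sum_{j\neq i}Q_{ija}$. Rewards are discounted at rate $\beta>0$.

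\begin{assumption}\label{A1}
The rates are Lipschitz continuous and the rewards are continuous in $m$.
\end{assumption}

If $m$ is held fixed, the value function $V^*(m)$ is the unique solution of
\begin{equation}\label{eq:bellman}
\beta V_i=\max_{a\in\mathcal{A}}\Big\{r_{ia}(m)+\sum_{j}Q_{ija}(m)V_j\Big\},\qquad i\in\cS.
\end{equation}
Let $O_i(m)$ be the set of maximizers. A stationary strategy $\pi=(\pi_{ia})$ is optimal for $m$ if and only if $\pi_{ia}=0$ whenever $a\notin O_i(m)$ \citep[Section 3]{Na}. Its generator is $Q^\pi_{ij}(m)=\sum_a\pi_{ia}Q_{ija}(m)$. The solution of \eqref{eq:bellman} depends continuously on the rates and rewards. Hence a sufficiently small change in these data creates no new optimal action.

\begin{definition}
A \emph{stationary equilibrium} is a pair $(m,\pi)$ such that $\pi$ is optimal for $m$ and $Q^\pi(m)^Tm=0$. A \emph{trajectory of the myopic adjustment process} is an absolutely continuous function $m:[0,\infty)\to\mathcal{P}(\cS)$ such that, for almost all $t$,
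\begin{equation}\label{eq:myopic}
\dot m(t)\in\big\{Q^\pi(m(t))^Tm(t):\ \pi\text{ is optimal for }m(t)\big\}.
\end{equation}
\end{definition}

A trajectory exists for every initial distribution \citep[Theorem 3.2]{Nb}. Trajectories are Lipschitz continuous but need not be unique. Our convergence results concern all of them.

\section{Ordered Games with Mean Reversion}
\label{sec:ordered}

Let $\cS$ be partitioned into \emph{markets} $\cS^1,\dots,\cS^n$, with no transitions between them. Each market carries a partial order with at least one pair $i\prec j$. The classes of the equivalence relation generated by comparability are called \emph{types}. Within a market, $\cC$ denotes the cone of \emph{increasing} functions, that is, those with $\psi_i\le\psi_j$ whenever $i\prec j$.

An agent in state $i$ has \emph{output} $\phi_i$, where $\phi_i<\phi_j$ whenever $i\prec j$. The \emph{aggregate} $X(m)\in\R^n$ has the components $X_k(m)=\sum_{i\in\cS^k}\phi_im_i$.

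\begin{assumption}\label{A2}
There is a function $\Phi\in C^1(\R^n)$ such that the rates and rewards in market $k$ depend on $m$ only through the price $p_k(m)=\partial_k\Phi(X(m))$. They are defined for all real prices and are continuous in the price.
\end{assumption}

Adding the same function of $m$ to all rewards of a market does not change the optimal actions, so such terms may be ignored. Within a market we write $Q_{ija}(p)$, $Q^\pi(p)$ and $O_i(p)$ for the data at the price $p\in\R$.

\begin{assumption}\label{A3}
There is a $\gamma>0$ such that every market has the following properties.
\begin{itemize}
\item[(i)] \emph{Types are exogenous.} There is a generator $R$ on the set of types such that $\sum_{j\in\theta'}Q_{ija}(p)=R_{\theta\theta'}$ for all types $\theta,\theta'$, all $i\in\theta$, and all $a$ and $p$.
\item[(ii)] \emph{Best responses increase with the price.} If $p<p'$, $a\in O_i(p)$ and $a'\in O_i(p')$, then
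\[
\sum_jQ_{ija}(p)\psi_j\le\sum_jQ_{ija'}(p')\psi_j\quad\text{for all }\psi\in\cC.
\]
\item[(iii)] \emph{Some best response is order-preserving and mean-reverting.} For every price $q$ there is an optimal deterministic strategy whose generator $G_q$ satisfies
\[
e^{tG_q}\cC\subseteq\cC\quad\text{for all }t\ge0\qquad\text{and}\qquad-(G_q+\gamma I)\phi\in\cC.
\]
\end{itemize}
\end{assumption}

The function $G_q\phi$ is the drift of an agent's output. The last condition says that this drift is smaller in higher states. The generator $R$ is arbitrary and need not be reversible or irreducible.

Assumption~\ref{A3} refers to optimal strategies. In the following class of games it can be read off from the primitives.

\begin{definition}\label{def:capacity}
In a \emph{capacity game} the prices are $\nabla\Phi(X(m))$ for some $\Phi\in C^1(\R^n)$, and each market has the following form, with its own data.
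\begin{itemize}
\item A state is a pair $(\theta,\ell)\in\Theta\times\{0,\dots,L\}$ of a type and a level, where $\Theta$ is finite and $L\ge1$. States of equal type are ordered by their level. The output is $\phi(\theta,\ell)=\omega_\theta\ell$, with weights $\omega_\theta>0$.
\item The type changes according to a generator $R$, leaving the level unchanged. Exogenously, the level falls by one at rate $\delta_\theta\ell$ and rises by one at rate $\alpha_\theta(L-\ell)$, where $\alpha_\theta,\delta_\theta\ge0$.
\item Opportunities of finitely many kinds $\kappa$ arrive at rates $\lambda_{\theta\kappa}\ge0$. At an opportunity the agent may move to a level $y$ at the cost $c_{\theta\kappa}(y-\ell)$. The function $c_{\theta\kappa}:\R\to\R\cup\{\infty\}$ is convex and finite at $0$.
\item The running reward $h(\theta,\ell,p)$ is continuous in $p$ and concave in $\ell$. For $p<p'$, the difference $h(\theta,\ell,p')-h(\theta,\ell,p)$ is strictly increasing in $\ell$.
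\end{itemize}
An action is a list $(y_\kappa)$ of target levels of finite cost, and its reward is $h(\theta,\ell,p)-\sum_\kappa\lambda_{\theta\kappa}c_{\theta\kappa}(y_\kappa-\ell)$. Duplicating actions makes the action set independent of the state.
\end{definition}

For $L=1$ these are games of entry and exit, or of binary choice with switching costs. For $L>1$ they are investment games, and the investment may be irreversible. The next theorem is proved in the appendix.

\begin{theorem}\label{thm:capacity}
Suppose that in every market of a capacity game
\begin{equation}\label{eq:decline}
(R\omega)_\theta<(\alpha_\theta+\delta_\theta)\,\omega_\theta\quad\text{for all }\theta.
\end{equation}
Then Assumptions \ref{A1}--\ref{A3} hold for every $\beta>0$. One can take for $\gamma$ the minimum of $\alpha_\theta+\delta_\theta-(R\omega)_\theta/\omega_\theta$ over all markets and types.
\end{theorem}

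Condition \eqref{eq:decline} says that, in the absence of further adjustments, the expected additional output from one more unit of capacity declines over time. If $\omega$ is constant and $\alpha_\theta+\delta_\theta>0$ for all $\theta$, it holds for \emph{every} generator $R$.

\begin{example}\label{ex:consumer}
In \citet[Example 3.4]{Nb}, consumers choose between two providers. They switch at rate $\epsilon>0$ for free, or at rate $b>\epsilon$ at the flow cost $c$. Provider $i$ yields the reward $\ln f(m_i)+s_i$ for a positive continuous function $f$. This is a capacity game with one type, $L=1$, $\omega=1$ and $\alpha=\delta=\epsilon$. Opportunities arrive at rate $b-\epsilon$, and a switch costs $c/(b-\epsilon)$. After subtracting the reward of the first provider, we have $h=p\ell$ and
\[
\Phi'(x)=\ln f(x)-\ln f(1-x)+s_2-s_1.
\]
Condition \eqref{eq:decline} continues to hold if the tastes $s_i$, the cost $c$ and the rates $b,\epsilon$ depend on a type that follows an arbitrary finite Markov chain, and if $\Phi'$ is replaced by any continuous function. \demo
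\end{example}

\section{A Dissipation Inequality}
\label{sec:diss}

In this section Assumptions \ref{A1}--\ref{A3} hold. We fix an initial distribution $m_0$ and one market, and we restrict all vectors to this market. For a vector $z$, let $\tau(z)=(\sum_{i\in\theta}z_i)_\theta$ be its type marginal. Whatever the agents do, Assumption~\ref{A3}(i) gives
\begin{equation}\label{eq:types}
\tau(m(t))=e^{tR^T}\tau(m_0)\longrightarrow\rho\quad\text{exponentially fast,}
\end{equation}
for some vector $\rho$, which we call the \emph{long-run type distribution}. We write $z\preceq z'$ if $\psi\cdot z\le\psi\cdot z'$ for all $\psi\in\cC$. This is a partial order, since $\phi$ is an interior point of $\cC$.

We first introduce a one-sided distance. Let $\mathcal{T}$ be the space of functions that are constant on each type. As $\phi\notin\mathcal{T}$, we can choose a linear complement $\mathcal{N}$ of $\mathcal{T}$ that contains $\phi$. Put
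\[
\Psi=\{\psi\in\mathcal{N}:\ \psi\in\cC,\ \phi-\psi\in\cC\},\qquad\pos{z}=\max_{\psi\in\Psi}\psi\cdot z.
\]
The set $\Psi$ is compact, because it is closed and bounded in the norm $\max_{i\prec j}|\psi_j-\psi_i|$ on $\mathcal{N}$. It contains $0$ and $\phi$. In a capacity game one may take for $\mathcal{N}$ the functions that vanish at level $0$, which gives
\[
\pos{z}=\sum_\theta\omega_\theta\sum_{\ell=1}^L\Big(\sum_{j\ge\ell}z_{\theta j}\Big)^+.
\]

\begin{lemma}\label{lem:gauge}
The function $\pos{\cdot}$ is nonnegative and Lipschitz continuous, and the following statements hold.
\begin{itemize}
\item[(i)] $\pos{z}=\phi\cdot z+\pos{-z}$.
\item[(ii)] If $\tau(z)=0$, then $\pos z=0$ if and only if $z\preceq0$.
\item[(iii)] If $z(\cdot)$ is Lipschitz continuous, then for almost all $t$ we have $\frac{\mathrm d}{\mathrm dt}\pos{z(t)}=\psi\cdot\dot z(t)$ for every maximizer $\psi\in\Psi$ of $\psi\cdot z(t)$.
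\item[(iv)] If $\psi\in\Psi$ maximizes $\psi\cdot z$, then
\[
\psi\cdot G_q^Tz\le-\gamma\pos z+K|\tau(z)|,
\]
where $K$ is independent of $z$ and $\psi$ and is uniform for $q$ in bounded sets.
\end{itemize}
\end{lemma}

\begin{proof}
The first assertions hold because $\Psi$ is compact and contains $0$. Statement (i) holds because $\psi\mapsto\phi-\psi$ maps $\Psi$ onto itself.

In (ii), the condition $z\preceq0$ is clearly sufficient. Conversely, every $\psi\in\cC$ differs by an element of $\mathcal{T}$ from an increasing function in $\mathcal{N}$. A small positive multiple of the latter lies in $\Psi$, because $\phi$ is strictly increasing. Hence $\tau(z)=0$ and $\pos z=0$ imply $\psi\cdot z\le0$.

For (iii), take a time $t$ at which $z$ and $\pos z$ are differentiable. The function $u\mapsto\pos{z(u)}-\psi\cdot z(u)$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero.

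For (iv), put $H=G_q+\gamma I$. By Assumption~\ref{A3}(iii), for $t\ge0$ the matrix $e^{tH}$ preserves $\cC$, and
\[
\phi-e^{tH}\psi=\int_0^te^{uH}(-H\phi)\dd u+e^{tH}(\phi-\psi)\in\cC.
\]
Let $\Pi$ be the projection onto $\mathcal{T}$ along $\mathcal{N}$. It follows that $(I-\Pi)e^{tH}\psi\in\Psi$. Hence $((I-\Pi)e^{tH}\psi)\cdot z\le\psi\cdot z$, with equality at $t=0$. Differentiating at $t=0$ gives $(H\psi)\cdot z\le(\Pi H\psi)\cdot z$. The function $\Pi H\psi$ is constant on types and is bounded for $\psi\in\Psi$ and bounded $q$. So the right-hand side is at most $K|\tau(z)|$, which is the claim.
\end{proof}

For each price $q$ define the steady state and the \emph{long-run supply} by
\[
\mu_q=\lim_{t\to\infty}e^{tG_q^T}m_0,\qquad s(q)=\phi\cdot\mu_q.
\]
Then $G_q^T\mu_q=0$ and $\tau(\mu_q)=\rho$. These two equations determine $\mu_q$. Indeed, the difference $z$ of two solutions satisfies $\pos{z}=\pos{-z}=0$ by Lemma~\ref{lem:gauge}(iv), so $z=0$ by Lemma~\ref{lem:gauge}(ii). Thus $\mu_q$ depends on $m_0$ only through $\rho$.

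The next lemma says that, up to a term coming from the types, the excess of $m$ over $\mu_q$ decays while the price is below $q$, and the shortfall decays while the price is above $q$.

\begin{lemma}\label{lem:compare}
Let $m$ have nonnegative entries, let $\pi$ be optimal at the price $p$, and let $q\ne p$. Put $\sigma=\operatorname{sgn}(q-p)$ and $z=\sigma(m-\mu_q)$. If $\psi\in\Psi$ maximizes $\psi\cdot z$, then
\[
\sigma\,\psi\cdot Q^\pi(p)^Tm\le-\gamma\pos z+K|\tau(m)-\rho|.
\]
\end{lemma}

\begin{proof}
Assumption~\ref{A3}(ii) gives $\sigma Q^\pi(p)\psi\le\sigma G_q\psi$ in every state. Taking the scalar product with $m$ and using $G_q^T\mu_q=0$, we get $\sigma\,\psi\cdot Q^\pi(p)^Tm\le\psi\cdot G_q^Tz$. Now apply Lemma~\ref{lem:gauge}(iv).
\end{proof}

Let $M(p)$ be the set of nonnegative vectors with type marginal $\rho$ that are invariant under some, possibly mixed, strategy that is optimal at the price $p$.

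\begin{lemma}\label{lem:supply}
If $q<p<q'$ and $m\in M(p)$, then $\mu_q\preceq m\preceq\mu_{q'}$. The map $q\mapsto\mu_q$ is measurable, the function $s$ is nondecreasing, and
\[
\{\phi\cdot m:\ m\in M(p)\}=[s(p-),s(p+)].
\]
\end{lemma}

\begin{proof}
For $m\in M(p)$, Lemma~\ref{lem:compare} gives $\pos{\mu_q-m}=\pos{m-\mu_{q'}}=0$. The first claim follows from Lemma~\ref{lem:gauge}(ii). Since $\mu_p\in M(p)$, the function $q\mapsto\psi\cdot\mu_q$ is nondecreasing for every $\psi\in\cC$. As $\cC$ spans the whole space, $q\mapsto\mu_q$ is measurable and has one-sided limits $\mu_{p\pm}$. Taking $\psi=\phi$ gives the monotonicity of $s$ and the inclusion ``$\subseteq$''.

For $q$ near $p$ we have $O_i(q)\subseteq O_i(p)$, and there are finitely many deterministic strategies. Passing to the limit in $G_q^T\mu_q=0$ along a subsequence therefore shows that $\mu_{p\pm}\in M(p)$. Finally, $M(p)$ consists of the vectors $m_i=\sum_{a\in O_i(p)}x_{ia}$ with
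\[
x_{ia}\ge0,\qquad\sum_i\sum_{a\in O_i(p)}x_{ia}Q_{ija}(p)=0\ \text{ for all }j,\qquad\tau(m)=\rho.
\]
Hence $M(p)$ is convex, which gives ``$\supseteq$''.
\end{proof}

Choose an open interval $(\lo,\hi)$ that contains all prices $p_k(m)$, $m\in\mathcal{P}(\cS)$, $k=1,\dots,n$. For $p$ in this interval define
\begin{align*}
\cE(m)&=\lo\;\phi\cdot m+\int_{\lo}^{\hi}\pos{m-\mu_q}\dd q,\\
D(m,p)&=\int_{\lo}^{p}\pos{\mu_q-m}\dd q+\int_p^{\hi}\pos{m-\mu_q}\dd q.
\end{align*}
Both functions are Lipschitz continuous on bounded sets, and $D\ge0$. Lemma~\ref{lem:gauge}(i) gives
\begin{equation}\label{eq:gap}
D(m,p)=\cE(m)-p\;\phi\cdot m+\int_{\lo}^ps(q)\dd q.
\end{equation}
Moreover,
\begin{equation}\label{eq:zero}
m\in M(p)\quad\Longrightarrow\quad D(m,p)=0\quad\Longrightarrow\quad\phi\cdot m\in[s(p-),s(p+)].
\end{equation}
The first implication follows from Lemma~\ref{lem:supply}. For the second, $\pos z\ge\phi\cdot z$ shows that $s(q)\le\phi\cdot m$ for almost all $q\in(\lo,p)$ and $\phi\cdot m\le s(q)$ for almost all $q\in(p,\hi)$.

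The central estimate holds for an arbitrary price path, however this path is generated.

\begin{theorem}\label{thm:diss}
Let $p:[0,\infty)\to(\lo,\hi)$ be measurable. Let $m(\cdot)$ be nonnegative and Lipschitz continuous with $m(0)=m_0$. Suppose that, for almost all $t$, we have $\dot m(t)=Q^{\pi}(p(t))^Tm(t)$ for some $\pi$ that is optimal at the price $p(t)$. Then, with $K'=K(\hi-\lo)$ and for all $0\le t_1<t_2$,
\[
\cE(m(t_2))-\cE(m(t_1))\le\int_{t_1}^{t_2}\Big(p\;\phi\cdot\dot m-\gamma D(m,p)+K'|\tau(m)-\rho|\Big)\dd t.
\]
\end{theorem}

\begin{proof}
For all but countably many $q\in(\lo,\hi)$, the set $\{t:p(t)=q\}$ is null. Fix such a $q$. By Lemmas \ref{lem:gauge}(iii) and \ref{lem:compare}, for almost all $t$ with $p(t)<q$,
\[
\frac{\mathrm d}{\mathrm dt}\pos{m-\mu_q}\le-\gamma\pos{m-\mu_q}+K|\tau(m)-\rho|.
\]
For almost all $t$ with $p(t)>q$, we first use Lemma~\ref{lem:gauge}(i) and obtain
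\[
\frac{\mathrm d}{\mathrm dt}\pos{m-\mu_q}=\phi\cdot\dot m+\frac{\mathrm d}{\mathrm dt}\pos{\mu_q-m}\le\phi\cdot\dot m-\gamma\pos{\mu_q-m}+K|\tau(m)-\rho|.
\]
Integrate over $t\in[t_1,t_2]$ and then over $q\in(\lo,\hi)$. The upper bounds are bounded and jointly measurable, so Fubini's theorem applies. The terms containing $\gamma$ add up to $-\gamma D(m,p)$. The term $\phi\cdot\dot m$ occurs for $q<p(t)$ and contributes $(p-\lo)\,\phi\cdot\dot m$. Adding the increment of $\lo\;\phi\cdot m$ to both sides completes the proof.
\end{proof}

\section{Global Convergence}
\label{sec:global}

We return to the whole game and attach the index $k$ to the objects of market $k$. The symbols $\tau$ and $\rho$ now collect the types of all markets. Let $\cX_\rho$ be the set of aggregates of the stationary equilibria with type marginal $\rho$. By Lemma~\ref{lem:supply}, it is the set on which the long-run supply matches the prices:
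\begin{equation}\label{eq:equilibria}
\cX_\rho=\big\{x\in\R^n:\ s_k(\partial_k\Phi(x)-)\le x_k\le s_k(\partial_k\Phi(x)+)\text{ for all }k\big\}.
\end{equation}

To pass from the aggregate to the distribution, we need a condition on ties. For example, take two identical permanent types that are indifferent at a mixed equilibrium. They can shift output back and forth between them forever while the aggregate stays fixed.

\begin{definition}
A price $p$ is \emph{simple} in a market if there is a vector $w\succeq0$ such that $Q_{i\cdot a}(p)-Q_{i\cdot a'}(p)\in\R w$ for all states $i$ of the market and all $a,a'\in O_i(p)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A3} hold. Let $m(\cdot)$ be any trajectory of the myopic adjustment process, and let $\rho$ be its long-run type distribution.
\begin{itemize}
\item[(i)] Every limit point of $X(m(t))$ as $t\to\infty$ lies in $\cX_\rho$. In particular, $X(m(t))$ converges if $\cX_\rho$ is totally disconnected.
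\item[(ii)] If $\Phi$ is strictly concave, then $\cX_\rho$ consists of a single point $\bar x$. If $\Phi$ is strongly concave, then $X(m(t))\to\bar x$ exponentially fast. If in addition $\tau(m(0))=\rho$, then $|X(m(t))-\bar x|\le Ce^{-\gamma t/2}$ for some $C>0$.
\item[(iii)] If $X(m(t))$ converges and the limiting price is simple in every market, then $m(t)$ converges to the distribution of a stationary equilibrium.
\end{itemize}
\end{theorem}

The idea is to add the inequalities of Theorem~\ref{thm:diss} over the markets. Because the prices form a gradient, the terms $p_k\dot X_k$ add up to a total derivative, and a Lyapunov function results. For (iii) we use that the excess and the shortfall in Lemma~\ref{lem:gauge}(i) coincide once the aggregate has settled, so that it suffices to control either of them.

\begin{proof}
(i) Write $x(t)=X(m(t))$ and $p(t)=\nabla\Phi(x(t))$. For a distribution $m$ and a price vector $p$ put
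\[
\cL(m)=\Phi(X(m))-\sum_k\cE_k(m),\qquad\mathcal D(m,p)=\sum_kD_k(m,p_k).
\]
Since $\frac{\mathrm d}{\mathrm dt}\Phi(x(t))=p(t)\cdot\dot x(t)$, Theorem~\ref{thm:diss} gives, for almost all $t$,
\begin{equation}\label{eq:lyapunov}
\frac{\mathrm d}{\mathrm dt}\cL(m(t))\ge\gamma\,\mathcal D(m(t),p(t))-K''|\tau(m(t))-\rho|
\end{equation}
with a constant $K''$. The function $\cL$ is bounded, and the last term is integrable by \eqref{eq:types}. Hence $t\mapsto\mathcal D(m(t),p(t))$ is integrable on $[0,\infty)$. It is also nonnegative and uniformly continuous, so it tends to zero.

Every limit point $m^*$ of the trajectory thus satisfies $D_k(m^*,p_k(m^*))=0$ for all $k$. By \eqref{eq:zero} and \eqref{eq:equilibria}, $X(m^*)\in\cX_\rho$. The second claim follows because the limit set of the bounded continuous curve $x(\cdot)$ is connected.

(ii) The set $\cX_\rho$ is nonempty by (i). If $x,x'\in\cX_\rho$, then \eqref{eq:equilibria} and the monotonicity of the $s_k$ give $(\nabla\Phi(x)-\nabla\Phi(x'))\cdot(x-x')\ge0$. Strict concavity forces $x=x'$.

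Let $\bar m$ be an equilibrium distribution with type marginal $\rho$ and aggregate $\bar x$, and let $\bar p=\nabla\Phi(\bar x)$. Then $\mathcal D(\bar m,\bar p)=0$ by \eqref{eq:zero}. Put $\Gamma(t)=\cL(\bar m)-\cL(m(t))$. By \eqref{eq:gap}, for every $q\in(\lo,\hi)^n$,
\[
\Gamma=\Phi(\bar x)-\Phi(x)+q\cdot(x-\bar x)+\mathcal D(m,q)-\mathcal D(\bar m,q).
\]
With $q=\bar p$, strong concavity gives $\Gamma\ge c\,|x-\bar x|^2$ for some $c>0$. With $q=p(t)$, concavity gives $\Gamma\le\mathcal D(m,p)$. Therefore \eqref{eq:lyapunov} implies
\[
\dot\Gamma\le-\gamma\Gamma+K''|\tau(m)-\rho|.
\]
Both rates follow from Gronwall's inequality and \eqref{eq:types}.

(iii) Fix a market and drop its index. Let $\bar x$ and $\bar p$ be its limiting aggregate and price, let $w$ be as in the definition of a simple price, and put $G=G_{\bar p}$. By (i) there is an $\bar m\in M(\bar p)$ with $\phi\cdot\bar m=\bar x$. It suffices to show that $z(t)=m(t)-\bar m$ tends to zero.

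Simplicity gives $G^T\bar m\in\R w$. For large $t$, every action that is optimal at $p(t)$ is optimal at $\bar p$. Simplicity and the continuity of the rates therefore show that the distance of $\dot z(t)-G^Tz(t)$ from the line $\R w$ tends to zero, outside a null set of times.

Let $t_j\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of the functions $z(t_j+\cdot)$ converges locally uniformly to a bounded Lipschitz function $y$ on $\R$. Passing to the limit in the integrated relation gives
\[
\dot y=G^Ty+\sigma(t)w\quad\text{almost everywhere},\qquad\tau(y)=0,\qquad\phi\cdot y=0,
\]
with a scalar function $\sigma$. By Lemma~\ref{lem:gauge}(i) we may put $g(t)=\pos{y(t)}=\pos{-y(t)}$.

We now apply Lemma~\ref{lem:gauge}(iii) and (iv), and use that $\psi\cdot w\ge0$ for $\psi\in\Psi$. If $\sigma(t)\le0$, we take a maximizer $\psi$ for $y(t)$ and obtain
\[
\dot g=\psi\cdot G^Ty+\sigma\,\psi\cdot w\le-\gamma g.
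\]
If $\sigma(t)>0$, we take a maximizer $\psi$ for $-y(t)$ and obtain
\[
\dot g=\psi\cdot G^T(-y)-\sigma\,\psi\cdot w\le-\gamma g.
\]
Thus $g(0)\le e^{-\gamma t}g(-t)$ for all $t\ge0$. As $g$ is bounded, $g(0)=0$, and Lemma~\ref{lem:gauge}(ii) gives $y(0)=0$. Since the sequence $(t_j)$ was arbitrary, $z(t)\to0$.
\end{proof}

For capacity games, the additional conditions in (i) and (iii) hold generically.

\begin{theorem}\label{thm:generic}
Consider a capacity game that satisfies \eqref{eq:decline}.
\begin{itemize}
\item[(i)] If $n=1$ and $\Phi'$ is not constant on any open interval, then the aggregate converges to an equilibrium aggregate along every trajectory.
\item[(ii)] Let $n$ be arbitrary, let $\Phi\in C^2(\R^n)$, and fix a long-run type distribution $\rho$. For almost every $\eta\in\R^n$, the set $\cX_\rho$ of the game with potential $\Phi(x)+\eta\cdot x$ is finite. In that game the aggregate converges along every trajectory with long-run type distribution $\rho$.
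\item[(iii)] Let $h$ be locally Lipschitz continuous in the price. For almost every $\xi\in\R^{\cS}$ that is concave in the level, all prices are simple in the game with running reward $h+\xi$. In that game, whatever the potential, the distribution converges to that of a stationary equilibrium whenever the aggregate converges.
\end{itemize}
\end{theorem}

\begin{proof}
The rates do not depend on the price, so $G_q$ takes finitely many values. Hence each $s_k$ is a nondecreasing step function. By \eqref{eq:equilibria}, if $x\in\cX_\rho$, then for every $k$ either $x_k$ is one of the finitely many values of $s_k$, or $\partial_k\Phi(x)$ is one of its finitely many jump points.

(i) The set $\cX_\rho$ is contained in a finite union of points and level sets of $\Phi'$. These are closed and nowhere dense, so $\cX_\rho$ contains no open interval. Apply Theorem~\ref{thm:main}(i).

(ii) The functions $s_k$ do not depend on $\eta$. Fix a set $J$ of markets, a jump point $q_k$ of $s_k$ for each $k\in J$, and a value $x_k$ of $s_k$ for each $k\notin J$. There are finitely many such choices. For nonempty $J$, the map $x_J\mapsto(q_k-\partial_k\Phi(x))_{k\in J}$ is a $C^1$ map of $\R^J$ into itself. By Sard's theorem, almost every $\eta_J$ is a regular value. Such a value has finitely many preimages in each compact set. Since $\cX_\rho$ is bounded, it is finite for almost every $\eta$.

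(iii) Fix a market with $d$ states. Let $V$ be the value function at the price $p$ for the reward $h+\xi$. It is concave in the level, as shown in the appendix. Call a pair $(\theta,j)$ with $0\le j<L$ \emph{critical} if $V(\theta,j+1)-V(\theta,j)$ equals one of the finite increments $c_{\theta\kappa}(u+1)-c_{\theta\kappa}(u)$, $u\in\{-L,\dots,L-1\}$.

Suppose that two targets $y<y'$ are optimal for some opportunity with positive rate in some state of type $\theta$. By concavity all targets between them are optimal, so $(\theta,j)$ is critical for $y\le j<y'$. If there is no critical pair, $p$ is therefore simple with $w=0$. If $(\theta,j)$ is the only one, $p$ is simple with the difference of unit vectors $w=e_{(\theta,j+1)}-e_{(\theta,j)}$.

The pairs $(V,p)\in\R^{d+1}$ for which two distinct pairs are critical form a finite union of affine subspaces of dimension $d-1$. Equation \eqref{eq:bellman} expresses $\xi\in\R^d$ as a locally Lipschitz function of $(V,p)$. The image of that union under this function is a null set, and it contains every $\xi$ for which some price is not simple. Theorem~\ref{thm:main}(iii) gives the last claim.
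\end{proof}

\begin{example}
Consider the heterogeneous version of Example~\ref{ex:consumer}. If the network effect $\Phi'$ is not constant on any open interval, the market shares converge along every trajectory. For almost all tastes the distribution converges as well.

Now let $\Phi'$ be strictly decreasing, so that providers become congested. Then the limiting share is the same for all trajectories with a given $\rho$. It may lie strictly between $s(\bar p-)$ and $s(\bar p+)$ at a jump point $\bar p$ of $s$, and this situation persists under small changes of $\Phi'$. Deterministic strategies produce only finitely many stationary shares. Except at these, the globally attracting share is that of a mixed equilibrium. \demo
\end{example}

\begin{remark}
If there is only one action, \eqref{eq:myopic} is the forward equation of a nonlinear Markov chain. Theorem~\ref{thm:main} then gives a convergence criterion for such chains which allows several invariant distributions. Convergence of the underlying nonlinear chains is a hypothesis of the two-strategy result in \citet[Theorem 5.1]{Nb}. That result does not require an order or an aggregate and is not contained in ours. \demo
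\end{remark}

\section{Cycles without Mean Reversion or without a Potential}
\label{sec:cycles}

Both counterexamples use the following market. Let $L=1$ and $\Theta=\mathbb{Z}/N\mathbb{Z}$, and let the type move from $\theta$ to $\theta+1$ at rate $\nu$. Let $\alpha_\theta=\delta_\theta>0$ and $h=p\,\omega_\theta\ell$. Only type $0$ receives opportunities. They arrive at rate $\lambda$, and moving is free.

At $p=0$ the value function vanishes. By Step 2 in the appendix, which does not use \eqref{eq:decline}, the difference $V(\theta,1)-V(\theta,0)$ has the sign of $p$. Agents therefore choose level $1$ if $p>0$ and level $0$ if $p<0$.

Let the types be uniformly distributed, and let $x_\theta\in[-1,1]$ be the mean of $2\ell-1$ among the agents of type $\theta$. For $p\ne0$ and $\sigma=\operatorname{sgn}p$, the forward equation is
\begin{equation}\label{eq:clock}
\dot x_\theta=\nu(x_{\theta-1}-x_\theta)-2\alpha_\theta x_\theta+1_{\{\theta=0\}}\lambda(\sigma-x_0).
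\end{equation}
This linear system is exponentially stable and leaves $[-1,1]^N$ invariant. Let $\sigma_T$ be the square wave with $\sigma_T=1$ on $[0,T)$ and $\sigma_T(t+T)=-\sigma_T(t)$. For $\sigma=\sigma_T$, the system has a unique bounded solution on $\R$. It lies in $[-1,1]^N$ and satisfies $x(t+T)=-x(t)$. It is a trajectory of the myopic adjustment process if the resulting price has the sign $\sigma_T$ almost everywhere. This is the classical way to find oscillations of relay systems \citep{Tsy}.

For a constant weight, Theorem~\ref{thm:generic}(i) applies to every type process as soon as $\alpha_\theta+\delta_\theta>0$. The first counterexample shows that no larger set of weights has this property. The economic mechanism is time to build \citep{Kal}.

\begin{theorem}\label{thm:weights}
Let $0<\omega_-<\omega_+$. There is a capacity game with $n=L=1$, $\alpha_\theta=\delta_\theta>0$, weights in $\{\omega_-,\omega_+\}$ and an affine, strictly decreasing price which has a periodic trajectory with non-constant aggregate.
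\end{theorem}

\begin{proof}
We first allow weights in $[\omega_-,\omega_+]$. For large $N$ take
\[
\nu=\frac1{\sin(2\pi/N)},\qquad\lambda=\frac1N,\qquad\alpha_0=\frac\lambda2,\qquad\alpha_\theta=\lambda\ \ (\theta\ne0),\qquad T=\pi.
\]
Put $\zeta=e^{2\pi\ii/N}$, $y_0=N\sum_\theta x_\theta$ and $y_1=N\sum_\theta\zeta^\theta x_\theta$. With $\varepsilon=\tan(\pi/N)+2/N$, equation \eqref{eq:clock} gives
\[
\dot y_0=-2\lambda y_0+\sigma_\pi,\qquad\dot y_1=(\ii-\varepsilon)y_1+\sigma_\pi.
\]
The conditions $y_j(\pi)=-y_j(0)$ yield, on $[0,\pi]$,
\[
y_0(t)=\frac1{2\lambda}\Big(1-\frac{2e^{-2\lambda t}}{1+e^{-2\lambda\pi}}\Big),\qquad y_1(t)=\frac1{\varepsilon-\ii}+Ae^{(\ii-\varepsilon)t},
\]
where $A=-2/((\varepsilon-\ii)(1-e^{-\varepsilon\pi}))$. As $N\to\infty$ we have $|A|\to\infty$, and $y_0\to t-\pi/2$ and $y_1/A\to e^{\ii t}$ in $C^1[0,\pi]$.

Put $\chi=(b+2\ii)/A$ and $Y=y_0+\operatorname{Re}(\chi y_1)$, where the real number $b$ is determined by the linear equation $Y(0)=0$. Then $Y(\pi)=0$, $b\to\pi/2$ and $\chi\to0$. Moreover, $Y$ converges in $C^1[0,\pi]$ to
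\[
Y_\infty(t)=t-\frac\pi2(1-\cos t)-2\sin t.
\]
This function is negative on $(0,\pi)$, because $t<2\sin t$ on $(0,\pi/2]$ and $t\le\frac\pi2(1-\cos t)$ on $[\pi/2,\pi]$. Also $Y_\infty'(0)=-1$ and $Y_\infty'(\pi)=3$. Hence $Y<0$ on $(0,\pi)$ for large $N$.

Let $\bar\omega=(\omega_-+\omega_+)/2$ and $\omega_\theta=\bar\omega(1+\operatorname{Re}(\chi\zeta^\theta))$. For large $N$ these weights lie in $(\omega_-,\omega_+)$. The aggregate is
\[
X=\sum_\theta\omega_\theta\frac{1+x_\theta}{2N}=\frac{\bar\omega}2+\frac{\bar\omega}{2N^2}Y.
\]
Thus the price $p=\bar\omega/2-X$ has the sign $\sigma_\pi$ almost everywhere, and we have the required trajectory.

Finally, split each type $\theta$ into two copies with the weights $\omega_-$ and $\omega_+$ and the same rates. An agent who arrives at $\theta$ draws his copy independently, with the probabilities that make his mean weight $\omega_\theta$. The optimal choices are still determined by the sign of the price. Splitting the periodic solution in these proportions gives a trajectory with the same aggregate.
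\end{proof}

In this game the reward is $r_i(m)=p(m)\phi_i$, so the Lasry--Lions condition
\begin{equation}\label{eq:LL}
\sum_i\big(r_i(m)-r_i(m')\big)(m_i-m_i')\le0
\end{equation}
holds. Hence \eqref{eq:LL} is no substitute for mean reversion. Nor is it a substitute for the potential.

\begin{theorem}\label{thm:skew}
There is a game with two markets of the form in Definition~\ref{def:capacity}, both satisfying \eqref{eq:decline}, and with the prices $p_1=\frac14-X_2$ and $p_2=X_1-\frac14$, which satisfies \eqref{eq:LL} and has a periodic trajectory with non-constant aggregate.
\end{theorem}

\begin{proof}
Take two copies of the market above, each of mass $1/2$, with $\omega_\theta=1$, $\nu=N$ and $\alpha_\theta=1/\lambda$. Then \eqref{eq:decline} holds, and \eqref{eq:LL} holds with equality. The aggregate of a market is $(1+y)/4$, where $y=\frac1N\sum_\theta x_\theta$. Let $y_T$ be this mean for the bounded solution of \eqref{eq:clock} with $\sigma=\sigma_T$.

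We first show that $y_T$ is strictly increasing on $[0,T]$. Write \eqref{eq:clock} as $\dot x=Zx+\lambda\sigma e_0$, and let $x^+$ be the rest point for $\sigma\equiv1$. The off-diagonal entries of $Z$ are nonnegative. Hence
\[
v(t):=x^+-x(t)=\lambda\int_0^\infty e^{uZ}e_0\,\big(1-\sigma_T(t-u)\big)\dd u
\]
is nonnegative and nonzero. On $(0,T)$ we get $\frac{\mathrm d}{\mathrm dt}\sum_\theta v_\theta=-\frac2\lambda\sum_\theta v_\theta-\lambda v_0<0$, as claimed.

The same formula shows that $y_T(T/2)$ is continuous in $T$ and tends to $\frac1N\sum_\theta x_\theta^+>0$ as $T\to\infty$. We claim that it is negative for $T=3/4$ if $N$ and $\lambda$ are chosen suitably. For fixed $N$ and $\lambda\to\infty$, we have $\dot x_0=\lambda(\sigma_T-x_0)+O(1)$, so $x_0(t)\to\sigma_T(t)$ away from the switching times. Solving \eqref{eq:clock} successively for $\theta=1,\dots,N-1$ and using dominated convergence, we get $x_\theta(t)\to\mathbb{E}[\sigma_T(t-E_\theta)]$. Here $E_\theta$ is a sum of $\theta$ independent exponential variables of rate $N$. It has mean $\theta/N$ and variance at most $1/N$, so the average of these laws tends to the uniform law on $[0,1]$ as $N\to\infty$. Consequently,
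\[
\lim_{N\to\infty}\lim_{\lambda\to\infty}y_{3/4}(3/8)=\int_0^1\sigma_{3/4}(3/8-u)\dd u=\frac38-\frac58<0.
\]

For suitable $N$ and $\lambda$, there is thus a $T$ with $y_T(T/2)=0$. By monotonicity and antiperiodicity, $\operatorname{sgn}y_T(t)=\sigma_T(t-T/2)$ almost everywhere. Drive the first market by $\sigma_T(t)$ and the second by $\sigma_T(t-T/2)$. Then $p_2=y_T(t)/4$ has the sign $\sigma_T(t-T/2)$, and $p_1=-y_T(t-T/2)/4$ has the sign $-\sigma_T(t-T)=\sigma_T(t)$. This is the required trajectory.
\end{proof}

\appendix
\section{Appendix}

The verification uses standard exchange arguments from monotone dynamic programming \citep{Top}.

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
Assumptions \ref{A1}, \ref{A2} and \ref{A3}(i) are immediate. We fix a market and prove \ref{A3}(ii) and (iii).

\emph{Step 1: a single opportunity.} Fix a cost function $c=c_{\theta\kappa}$. For $v:\{0,\dots,L\}\to\R$ put
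\[
Jv(\ell)=\max_{0\le y\le L}\{v(y)-c(y-\ell)\},
\]
and let $y^*(\ell)$ be the largest maximizer. For integers $y>w$, convexity gives
\begin{equation}\label{eq:exchange}
c(y-\ell-1)+c(w-\ell)\le c(y-\ell)+c(w-\ell-1).
\end{equation}

(a) \emph{If $v$ is concave, so is $Jv$.} Take optimal targets at $\ell-1$ and $\ell+1$, and use at $\ell$ the floor and the ceiling of their mean. The two new jumps are the floor and the ceiling of the mean of the old jumps. The sum of the values of $v$ does not decrease, and the sum of the costs does not increase. Thus $2Jv(\ell)\ge Jv(\ell-1)+Jv(\ell+1)$.

(b) \emph{If $v'-v$ is increasing, so is $Jv'-Jv$.} Let $y$ be optimal in $Jv'(\ell)$ and let $w$ be optimal in $Jv(\ell+1)$. If $y\le w$, use $w$ in $Jv'(\ell+1)$ and $y$ in $Jv(\ell)$, and note that $(v'-v)(w)\ge(v'-v)(y)$. If $y>w$, use $y$ in $Jv'(\ell+1)$ and $w$ in $Jv(\ell)$, and apply \eqref{eq:exchange}. In both cases $Jv'(\ell+1)+Jv(\ell)\ge Jv'(\ell)+Jv(\ell+1)$.

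(c) \emph{If $v$ is concave, then $y^*(\ell)\le y^*(\ell+1)\le y^*(\ell)+1$.} Put $y=y^*(\ell)$ and $w=y^*(\ell+1)$. If $y>w$, then by \eqref{eq:exchange} exchanging the two targets does not lower the sum of the objectives. So $y$ is optimal at $\ell+1$, which contradicts the maximality of $w$. If $w>y+1$, use $w-1$ at $\ell$ and $y+1$ at $\ell+1$. The total cost is unchanged, and $v(w-1)+v(y+1)\ge v(w)+v(y)$. So $w-1$ is optimal at $\ell$, which contradicts the maximality of $y$.

\emph{Step 2: the value function.} Let $\Delta$ be the forward difference in the level. The generator of the exogenous changes of level is
\[
B_Lv(\theta,\ell)=\alpha_\theta(L-\ell)\Delta v(\theta,\ell)-\delta_\theta\ell\,\Delta v(\theta,\ell-1).
\]
A direct computation gives
\begin{equation}\label{eq:commute}
\Delta B_Lv=(B_{L-1}-\alpha_\theta-\delta_\theta)\Delta v.
\end{equation}
For $\Lambda>0$ put $Uv=(\Lambda-\sum_\kappa\lambda_{\theta\kappa})v+Rv+B_Lv$, where $R$ acts on the type. By \eqref{eq:commute}, $\Delta U=U'\Delta$ and $\Delta^2U=U''\Delta^2$ for certain matrices $U'$ and $U''$. For large $\Lambda$ the matrices $U$, $U'$ and $U''$ have nonnegative entries. Then $U$ preserves both monotonicity and concavity in the level.

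By \eqref{eq:bellman}, the value function $V_p$ at the price $p$ is the fixed point of
\[
\mathcal{B}_pv=\frac1{\beta+\Lambda}\Big(h(\cdot,\cdot,p)+Uv+\sum_\kappa\lambda_{\theta\kappa}J_{\theta\kappa}v\Big).
\]
This map is a contraction in the maximum norm, with modulus $\Lambda/(\beta+\Lambda)$. Iterating from $v=0$ and using (a), we find that $V_p$ is concave in the level. For $p<p'$, iterating $\mathcal{B}_p$ and $\mathcal{B}_{p'}$ together and using (b) shows that $V_{p'}-V_p$ is increasing in the level. One more application of the two maps shows that it is strictly increasing, because $h(\cdot,\cdot,p')-h(\cdot,\cdot,p)$ is.

\emph{Step 3: the best responses.} An action is optimal at the price $p$ if and only if each of its targets with $\lambda_{\theta\kappa}>0$ attains the maximum in $J_{\theta\kappa}V_p$. Let $y$ and $y'$ be such targets for the same state and opportunity at prices $p<p'$. Adding the two optimality inequalities gives $(V_{p'}-V_p)(\theta,y')\ge(V_{p'}-V_p)(\theta,y)$. Hence $y'\ge y$, which proves \ref{A3}(ii).

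At the price $q$ choose the largest optimal targets $y^*_{\theta\kappa}(\ell)$. The resulting generator satisfies
\[
(\Lambda I+G_q)\psi(\theta,\ell)=U\psi(\theta,\ell)+\sum_\kappa\lambda_{\theta\kappa}\,\psi(\theta,y^*_{\theta\kappa}(\ell)).
\]
By the first inequality in (c), $\Lambda I+G_q$ preserves $\cC$, and so does $e^{tG_q}=e^{-\Lambda t}e^{t(\Lambda I+G_q)}$. By \eqref{eq:commute} and the second inequality in (c),
\begin{align*}
\Delta G_q\phi(\theta,\ell)&=(R\omega)_\theta-(\alpha_\theta+\delta_\theta)\omega_\theta+\omega_\theta\sum_\kappa\lambda_{\theta\kappa}\big(y^*_{\theta\kappa}(\ell+1)-y^*_{\theta\kappa}(\ell)-1\big)\\
&\le-\gamma\omega_\theta=-\gamma\,\Delta\phi(\theta,\ell).
\end{align*}
Thus $-(G_q+\gamma I)\phi\in\cC$, which proves \ref{A3}(iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adlakha and Johari(2013)]{AJ}
S.~Adlakha and R.~Johari. Mean field equilibrium in dynamic games with strategic complementarities. \emph{Oper. Res.}, 61:971--989, 2013.

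\bibitem[Angeli(2006)]{Ang}
D.~Angeli. Systems with counterclockwise input--output dynamics. \emph{IEEE Trans. Automat. Control}, 51:1130--1143, 2006.

\bibitem[Audusse and Perthame(2005)]{AP}
E.~Audusse and B.~Perthame. Uniqueness for scalar conservation laws with discontinuous flux via adapted entropies. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 135:253--265, 2005.

\bibitem[Bai et~al.(2026)]{BLRW}
Y.~Bai, M.~Lauri\`ere, Z.~Ren, and S.~Wang. Self-fictitious-play for potential monotone ergodic mean-field games. arXiv:2608.15258, 2026.

\bibitem[Cardaliaguet and Hadikhanloo(2017)]{CH}
P.~Cardaliaguet and S.~Hadikhanloo. Learning in mean field games: the fictitious play. \emph{ESAIM Control Optim. Calc. Var.}, 23:569--591, 2017.

\bibitem[H\"ofer(2026)]{Hoe}
F.~H\"ofer. Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639, 2026.

\bibitem[Huang et~al.(2006)]{HMC}
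M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem[Kalecki(1935)]{Kal}
M.~Kalecki. A macrodynamic theory of business cycles. \emph{Econometrica}, 3:327--344, 1935.

\bibitem[Kruzhkov(1970)]{Kru}
S.~N. Kruzhkov. First order quasilinear equations in several independent variables. \emph{Math. USSR-Sb.}, 10:217--243, 1970.

\bibitem[Lasry and Lions(2007)]{LL}
J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem[Light(2026)]{Light}
B.~Light. Computing and learning stationary mean field equilibria with low-dimensional interactions: algorithms and applications. arXiv:2502.12024, version of September 2026.

\bibitem[Light and Weintraub(2022)]{LW}
B.~Light and G.~Y. Weintraub. Mean field equilibrium: uniqueness, existence, and comparative statics. \emph{Oper. Res.}, 70:585--605, 2022.

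\bibitem[Londen(1973)]{Lon}
S.-O. Londen. On a nonlinear Volterra integral equation. \emph{J. Differential Equations}, 14:106--120, 1973.

\bibitem[Martins et~al.(2024)]{MCH}
N.~C. Martins, J.~Cert\'orio, and M.~S. Hankins. Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning. Preprint, 2024.

\bibitem[Mouzouni(2020)]{Mou}
C.~Mouzouni. On quasi-stationary mean field games models. \emph{Appl. Math. Optim.}, 81:655--684, 2020.

\bibitem[Neumann(2020a)]{Na}
B.~A. Neumann. Stationary equilibria of mean field games with finite state and action space. \emph{Dyn. Games Appl.}, 10:845--871, 2020.

\bibitem[Neumann(2020b)]{Nb}
B.~A. Neumann. A myopic adjustment process for mean field games with finite state and action space. arXiv:2008.13420, 2020.

\bibitem[Perthame and Tadmor(1991)]{PT}
B.~Perthame and E.~Tadmor. A kinetic equation with kinetic entropy functions for scalar conservation laws. \emph{Comm. Math. Phys.}, 136:501--517, 1991.

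\bibitem[Sandholm(2001)]{San}
W.~H. Sandholm. Potential games with continuous player sets. \emph{J. Econom. Theory}, 97:81--108, 2001.

\bibitem[Topkis(1998)]{Top}
D.~M. Topkis. \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.

\bibitem[Tsypkin(1984)]{Tsy}
Ya.~Z. Tsypkin. \emph{Relay Control Systems}. Cambridge University Press, 1984.

\bibitem[Weintraub et~al.(2008)]{WBV}
G.~Y. Weintraub, C.~L. Benkard, and B.~Van Roy. Markov perfect industry dynamics with many firms. \emph{Econometrica}, 76:1375--1411, 2008.

\end{thebibliography}

\end{document}
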